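# How Many Tests Does It Take to Order Polarized BECs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order the $N=2^n$ bit channels of a polar code by declaring one better than another when it is so over every binary erasure channel. We prove that this partial order has dimension between $N^\gamma$ and $2N^{0.886}$ for all large $N$, where $\gamma>0$ is a constant that we do not compute. In particular, no polylogarithmic number of rankings has this order as its intersection. The lower bound perturbs the optimal self-dual inequalities of Lin and Wang and emulates their real exponents with bits. We also show that the largest antichain has size between $N^{0.721}$ and $N^{0.886}$, and the longest chain between $N^{0.275}$ and $N^{0.306}$, up to constant factors.

## I. Introduction

To say that one bit channel of a polar code [1] beats another over every binary erasure channel (BEC) is to assert a continuum of inequalities. Sometimes one of them implies the rest. Lin and Wang [5], settling a conjecture of Wu and Siegel [4], proved that $0^m1^M$ beats $1^m0^M$ over every BEC as soon as it does over the BEC of capacity $1/2$. They let the exponents be real, and at the critical exponent the two capacity curves touch at $1/2$. Their Green's theorem also produces curves that touch elsewhere, and each new touching point seems to call for a new test.

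The bit channels of an actual code have integer exponents, which cannot be tuned continuously. One may therefore hope that a few tests order them all. We show that the number of tests needed is a power of the block length.

Let $I_0(x)=x^2$ and $I_1(x)=1-(1-x)^2$. For binary strings, let $I_{ab}=I_b\circ I_a$. Then $I_a(x)$ is the capacity of $W^a$ when $W$ is a BEC of capacity $x$. Write $a\succcurlyeq b$ if $I_a\ge I_b$ on $[0,1]$. This is a partial order [6]. Throughout, $N=2^n$.

A *test* is any function $T\colon\{0,1\}^n\to\mathbb R$. Examples are $I_a(1/2)$, the Hamming weight, and a beta expansion [7]. A family of tests is *complete* if $a\succcurlyeq b$ holds exactly when $T(a)\ge T(b)$ for every $T$ in the family. The least size of a complete family is the *dimension* of the order [8].

**Theorem 1 (main theorem).** *There is a constant $\gamma>0$ such that, for all large $n$, the dimension of $(\{0,1\}^n,\succcurlyeq)$ lies between $N^\gamma$ and $2N^{0.886}$. Moreover, for some $d\ge N^\gamma$ there are strings $a_1,\dots,a_d,b_1,\dots,b_d$ of length $n$ with*
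$$a_i\succcurlyeq b_j\iff i\ne j.\tag{1}$$

The tests are fixed before the pair is chosen, so the theorem does not address the cost of comparing one given pair. The tools of the proof also bound the other two basic parameters of the order.

**Theorem 2 (antichains and chains).** *The largest antichain in $\{0,1\}^n$ has size $\Omega(e^{n/2}/n^4)$ and at most $2(2+\sqrt2)^{n/2}$. The longest chain has size $\Omega(N^{0.275})$ and $O(n^4(\sqrt5-1)^n)$.*

The closest work on tests is that of Wang and Drăgoi [6], who found that three tests approximate $\succcurlyeq$ very well at $n=8$. We know of no earlier lower bound on the dimension that grows with $n$. The rules $1\succcurlyeq0$ and $10\succcurlyeq01$ hold over all binary-input symmetric channels [2], [3]. Mondelli, Hassani, and Urbanke [9] showed that the largest antichain under these two rules has size $\Theta(N/n^{3/2})$. Over BECs, Theorem 2 improves this logarithmic saving to a power of $N$, with an explicit partition into chains.

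Section II fixes coordinates, and Section III uses them to prove the upper bound on the dimension. The strings in (1) have three parts: Section IV builds the prefixes, Section V the middles, and Section VI the suffixes. Section VII finishes both theorems. All implied constants are absolute.

## II. Running Polarization Backward

Let $\lambda(x)=\ln\frac{x}{1-x}$ be the *logit*, and put
$$f_a=\lambda\circ I_a\circ\lambda^{-1},\qquad g_a=f_a^{-1}.$$
These are increasing bijections of $\mathbb R$. We have $g_{ab}=g_a\circ g_b$, and $a\succcurlyeq b$ iff $g_a\le g_b$. *Duality* means the identity $f_{\bar a}(t)=-f_a(-t)$, where $\bar a$ is the bitwise complement. Let $U=[-\ln2,\ln2]$.

**Lemma 3 (slopes).** *For every string $a$ of length at most $n$ and every real $t$,*
$$2^{-n}\le g_a'(t)\le1,\qquad g_a'(t)\le2g_a'(0),\qquad |g_a(t)|\le|t|+n+1.$$
*The maps $g_{01}$ and $g_{10}$ have slope at most $2/3$ everywhere. They send $U$ into $U$ and have slope at least $5/8$ there.*

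**Lemma 4 (the worth of a swap).** *For every real $t$, $\;0.33\le g_{01}(t)-g_{10}(t)\le0.347$.*

Both are short computations, given in Appendices A and B.

We will also use complex arguments. The maps $\sqrt y$ and $1-\sqrt{1-y}$ send $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$ injectively into itself, and $\lambda$ maps that domain conformally onto the strip $S=\{|\operatorname{Im}t|<\pi\}$. Hence every $g_a$ is univalent (holomorphic and injective) on $S$. By Koebe's theorem [16], the univalent functions on a domain with a prescribed value and a prescribed nonzero derivative at one point form a compact family. In particular, uniformly in $a$,
$$g_a'(t)=\Theta(g_a'(0)),\qquad g_a''(t)=O(g_a'(0))\qquad(-3\le t\le3).\tag{2}$$

## III. $10\succcurlyeq01$ with a Margin: A Warm-Up

Lemma 4 says that a swap has nearly the same effect at every capacity, and Lemma 3 says that later swaps are discounted. So one early swap can outweigh many later ones.

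**Proposition 5 (chain partition).** *$\{0,1\}^n$ can be partitioned into at most $2(2+\sqrt2)^{n/2}\le2N^{0.886}$ chains.*

*Proof.* Cut a string into consecutive blocks of two bits, leaving the last bit alone if $n$ is odd. Call the blocks $01$ and $10$ *mixed*. Call the first, third, fifth, … mixed blocks *free*. Put two strings in the same class if one is obtained from the other by reversing some free blocks.

Two distinct strings in a class can be written as $p\,10\,a$ and $p\,01\,b$, where the displayed block is free. Within $a$ or $b$, the $i$th free block is preceded by $2i-1$ mixed blocks. Changing one block at a time gives
$$|g_a-g_b|\le0.347\sum_{i\ge1}(2/3)^{2i-1}<0.42.$$
Therefore
$$g_{01}\circ g_b\ \ge\ g_{01}\circ g_a-0.28\ \ge\ g_{10}\circ g_a+0.05,$$
and $p\,10\,a\succcurlyeq p\,01\,b$. Each class is thus a chain.

A string with $r$ mixed blocks lies in a class of size at least $2^{r/2}$. Summing $2^{-r/2}$ over all strings bounds the number of classes by $2(2+2/\sqrt2)^{n/2}$. ∎

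Dilworth's argument [15] turns chains into tests. For each chain $C$ of the partition, let $T_C(a)$ count the $c\in C$ with $a\succcurlyeq c$. These tests are monotone. If $b\in C$ and $T_C(a)\ge T_C(b)$, then $a\succcurlyeq b$. The family is complete, which proves the upper bound in Theorem 1.

## IV. Many Prefixes That Differ by Translations

The goal of this section is to find exponentially many strings whose curves are, locally, almost exact translates of one another. The pigeonhole principle supplies many nearby curves. The work is in showing that they are not too near.

Such a bound is a form of exponential separation in the sense of Hochman [11]. Bárány, Kolossváry, and Troscheit [12] obtain separation for analytic systems by showing that the innermost map leaves a visible mark on a composition. We follow that idea and detect the mark by analytic continuation.

**Lemma 6 (the last bit is visible).** *There are constants $C_0,D>0$ with the following property. If $u$ and $v$ end in different bits and*
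$$E_{uv}=\frac{g_u-g_v}{|g_u(0)-g_v(0)|+g_u'(0)+g_v'(0)},$$
*then for every $\varepsilon>0$ the set $\{t\in[-1,1]:|E_{uv}(t)|\le\varepsilon\}$ has measure at most $C_0\varepsilon^{1/D}$.*

*Proof.* We may assume $u=u'0$ and $v=v'1$. By Koebe's theorem the functions $E_{uv}$ are locally uniformly bounded on $S$, so their closure $\mathcal E$ is compact. We claim $0\notin\mathcal E$.

Suppose $E_{uv}\to0$ along a sequence of pairs. Looking at $E_{uv}(0)$ and $E_{uv}'(0)$ shows that $g_u'(0)$ and $g_v'(0)$ are each asymptotic to half of the denominator. Put
$$G_a(y)=\frac{g_a(\lambda(y))-g_a(0)}{g_a'(0)}.$$
Along a subsequence, $G_u$ and $G_v$ then converge near $y=1/2$ to the same nonconstant function.

The polynomial $I_a$ fixes $0$ and $1$ and has no other finite critical values. So $g_a\circ\lambda=\lambda\circ I_a^{-1}$ continues along every path in $\mathbb C\setminus\{0,1\}$, and each branch is univalent on every simply connected subdomain. Consider the path that starts at $1/2$, goes once around $|y-1|=1/2$, and then goes once around $|y|=1/2$. By the theorems of Koebe and Vitali, applied along a chain of disks, the continuations of $G_u$ and $G_v$ converge along the whole path. Their limits agree and are nonconstant. We compare their values at the beginning and the end of the second circle.

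The function $G_v$ is an affine image of $\lambda\circ I_{v'}^{-1}$ evaluated at $1-\sqrt{1-y}$. After the first circle, this argument has become $1+\sqrt{1-y}$. It is holomorphic on $|y|<1$ and takes values in the half-plane $\operatorname{Re}>1$. Hence this branch of $G_v$ is single-valued on $|y|<1$, and the second circle does not change its value.

The function $G_u$ is an affine image of $\lambda\circ I_{u'}^{-1}$ evaluated at $\sqrt y$. During the second circle, $\sqrt y$ traces a semicircle from $1/\sqrt2$ to $-1/\sqrt2$. As functions of $\sqrt y$, the branches of $G_u$ are univalent on a fixed simply connected neighborhood of this semicircle. Their nonconstant limit is univalent by Hurwitz's theorem, so its values at the two ends differ. This contradiction proves the claim.

Now fix $E\in\mathcal E$ and a circle $|t|=R$, with $2<R<3$, on which $E$ has no zeros. Every function near $E$ has the same number of zeros inside the circle. It factors as a monic polynomial with those zeros times a zero-free function, and the latter is uniformly bounded below by the minimum modulus principle. A monic polynomial of degree $D\ge1$ has modulus at most $\varepsilon$ only within distance $\varepsilon^{1/D}$ of its roots. So a bound of the stated form holds in a neighborhood of $E$. Finitely many such neighborhoods cover $\mathcal E$. ∎

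**Lemma 7 (separation).** *There is a constant $C_1$ such that, for every $\ell\ge1$, some $t_*\in U$ makes the $2^\ell$ numbers $g_u(t_*)$, $u\in\{01,10\}^\ell$, pairwise more than $2^{-C_1\ell}$ apart.*

*Proof.* Write two distinct such strings as $uc$ and $vc$, where $c$ consists of whole blocks and $u,v$ end in different blocks, hence in different bits. By Lemma 3, the denominator of $E_{uv}$ is at least $2^{-\ell}$, and $g_c$ maps $U$ into $U$ with slope at least $2^{-\ell}$. So $|g_{uc}-g_{vc}|\le\varepsilon$ on a subset of $U$ of measure at most $2^\ell C_0(2^\ell\varepsilon)^{1/D}$. There are fewer than $4^\ell$ pairs. For $\varepsilon=2^{-C_1\ell}$ with $C_1$ large, these subsets cannot cover $U$. ∎

From here through Section VII-A, $k$ is a large integer, $\delta=2^{-k}$, and $o(\cdot)$ refers to $k\to\infty$.

**Proposition 8 (translates).** *There are $d=2^{\Omega(k)}$ strings $v_1,\dots,v_d$ of a common length $\Lambda=O(k)$ such that*
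$$g_{v_i}(t)=\mu+\nu\bigl(\phi(t)+\tau_i+O(\delta^5)\bigr)\qquad(-3\le t\le3).$$
*Here $\mu\in\mathbb R$, $\nu>0$, and $\phi=(g_c-g_c(0))/g_c'(0)$ for some string $c$. The numbers $0=\tau_1<\dots<\tau_d=O(\delta)$ have consecutive gaps $\Omega(\delta^2)$.*

*Proof.* Apply Lemma 7 with $\ell=100k$. The $2^\ell$ points $(g_u(t_*),\ln g_u'(t_*))$ lie in $U\times[-\ell,0]$. Cover this rectangle by $O(\ell\delta^{-11}(8/5)^\ell)$ cells of width $\delta^6(5/8)^\ell$ and height $\delta^5$. Since $(5/4)^{100}>2^{32}$, some cell contains at least $2^{20k}$ points. Keep only those. Let $\rho\ge(5/8)^\ell$ be the value of $g_u'(t_*)$ at one of them.

Split the horizontal side of the cell into $2^k$ equal parts, split each part likewise, and so on. After $J=\lceil100C_1\rceil$ rounds, every part contains at most one point. Hence some interval in this process has at least $2^{20k/J}$ occupied parts. Its length $w$ satisfies $2^{-O(k)}\le w\le\delta^6\rho$. Take one point from every second occupied part. This gives $d=2^{\Omega(k)}$ strings $u_i$ whose positions $p_i=g_{u_i}(t_*)$ satisfy
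$$p_{i+1}-p_i\ge\delta w,\qquad p_d-p_1\le w.$$

Next we magnify by $R=\delta\rho/w$, which lies between $\delta^{-5}$ and $2^{O(k)}$. Starting from the capacity $\lambda^{-1}(t_*)$, build a string $c$ by applying $0$ when the current capacity is at least $1/2$ and $1$ otherwise. The capacity stays in $[1/4,3/4]$, and each bit multiplies $f_c'(t_*)$ by a factor in $[8/7,4/3]$ (see (9) in Appendix A). Stop as soon as $f_c'(t_*)\ge R$. Then $c$ has length $O(k)$ and $|f_c(t_*)|\le\ln3$.

By (2), on $[-3,3]$ we have $g_c'=\Theta(1/R)$ and $g_c(t)-t_*=O(1/R)$. Also $g_{u_i}'(t_*)=\rho(1+O(\delta^5))$ and $1/R\le\delta^5$. Taylor's formula and (2) give
$$g_{u_ic}(t)=p_i+\rho\,(g_c(t)-t_*)+O(\rho\delta^5/R).$$
Take $v_i=u_ic$, $\ \nu=\rho g_c'(0)=\Theta(w/\delta)$, $\ \tau_i=(p_i-p_1)/\nu$, and $\mu=p_1+\rho(g_c(0)-t_*)$. ∎

## V. The Near Miss $0^m1^{M-1}$ Versus $1^m0^{M-1}$

Let $\kappa=e^{-10}/4$. Let $M=2^m$ be the least power of two that is at least $\max(2\Lambda,5k/\kappa)$. Thus $M=\Theta(k)$ and $e^{-\kappa M}\le\delta^5$. Put
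$$A=0^m1^{M-1},\qquad B=1^m0^{M-1}.$$
Lin and Wang [5] showed that $A\succcurlyeq B$ fails, although it holds with $M$ in place of $M-1$. We now measure how the failure responds when $A$ and $B$ receive different prefixes.

For an underlying BEC of logit $s$, let $t=f_{v_i}(s)$ and $t'=f_{v_j}(s)$. Each of $t,t'$ is an increasing function of the other, with slope at most $2^\Lambda$. Suppose either lies in $[-2,2]$. Then Proposition 8 and (2) put the other in $[-3,3]$ and give
$$\phi(t')=\phi(t)+\tau_i-\tau_j+O(\delta^5),\qquad t'=t+O(\delta).\tag{3}$$

**Lemma 9 (outside the window).** *If $|t|\ge17/M$, then $f_A(t)\ge f_B(t')$.*

The proof is in Appendix C. Inside the window, use the coordinates $z=M\phi(t)/2$ and $z'=M\phi(t')/2$, and put $h_i=M\tau_i/2$. Then $|t|\le17/M$ implies $|z|\le9$. For $|z|\le9$, (3) reads
$$z'=z+h_i-h_j+O(M\delta^5).\tag{4}$$

Let $x$ be the capacity with coordinate $z$, and set $P_k(z)=-\ln I_A(x)$ and $Q_k(z)=-\ln I_B(x)$. Recall that
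$$I_A(x)=1-(1-x^M)^{2^{M-1}},\qquad I_B(x)=\bigl(1-(1-x)^M\bigr)^{2^{M-1}}.$$
By Koebe's theorem, $2x=1+z/M+O(M^{-2})$ for bounded complex $z$. So $(2x)^M\to e^z$ and $(2-2x)^M\to e^{-z}$ locally uniformly. Hence $P_k$ and $Q_k$ converge on $[-10,10]$, with all derivatives, to
$$P(z)=-\ln\bigl(1-\exp(-e^z/2)\bigr),\qquad Q(z)=e^{-z}/2.$$
The extent of the failure under a translation $h$ is
$$\Gamma(h)=\min_{|z|\le9}\bigl(Q_k(z+h)-P_k(z)\bigr).$$

**Lemma 10 (concavity).** *On a neighborhood of $0$ independent of $k$, the function $\Gamma$ is smooth, $\Gamma'=O(1)$, and both $-\Gamma$ and $-\Gamma''$ lie between positive constants.*

*Proof.* Put $\zeta=e^z/2$. Then $P'=-\zeta/(e^\zeta-1)$ and $Q'=-1/(4\zeta)$. So $P'',Q''>0$ and
$$(Q-P)'=\frac{\zeta}{4(e^\zeta-1)}\Bigl(4-\frac{e^\zeta-1}{\zeta^2}\Bigr).$$
The function $(e^\zeta-1)/\zeta^2=1/\zeta+1/2+\zeta/6+\cdots$ is strictly convex. It exceeds $4$ at $\zeta=1/4$, is below $4$ at $\zeta=1/2$, and tends to infinity. So it crosses the level $4$ exactly twice, each time with nonzero slope.

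Thus $Q-P$ decreases to a nondegenerate local minimum at some $z_0\in(-\ln2,0)$, then increases, and finally decreases to the limit $0$. As $(Q-P)(0)<0$, the point $z_0$ is the unique global minimizer, and the minimum is negative.

For small $h$ and large $k$, the minimizer that defines $\Gamma(h)$ is therefore close to $z_0$, unique, and nondegenerate. The implicit function theorem gives
$$\Gamma'=Q_k',\qquad \Gamma''=-\frac{P_k''Q_k''}{Q_k''-P_k''},$$
with $P_k$ evaluated at the minimizer $z$ and $Q_k$ at $z+h$. The bounds follow. ∎

We pair the prefixes in opposite orders. Define
$$\Gamma_{ij}=\Gamma(h_i-h_{d+1-j}).$$
Concavity makes this a Monge matrix, and the usual choice of dual variables for such matrices singles out its diagonal.

**Lemma 11 (handicaps).** *There are numbers $r_i=-\Gamma(0)+O(M\delta)$ and $r_j'=O(M\delta)$ such that $\Gamma_{ij}+r_i-r_j'$ equals $-\delta^4$ if $i=j$ and is at least $\delta^4$ if $i\ne j$.*

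*Proof.* Let $\Delta_{ij}=\Gamma_{i,j+1}-\Gamma_{ij}$. The argument $h_i-h_{d+1-j}$ increases by $\Omega(M\delta^2)$ when $i$ or $j$ increases by one. By Lemma 10,
$$\Delta_{ij}-\Delta_{i+1,j}=\Omega(M^2\delta^4)\ge4\delta^4.$$
Set $r_1'=0$ and $r_{j+1}'-r_j'=(\Delta_{jj}+\Delta_{j+1,j})/2$. Then $\Delta_{ij}-(r_{j+1}'-r_j')$ is at most $-2\delta^4$ for $j<i$ and at least $2\delta^4$ for $j\ge i$. So $j\mapsto\Gamma_{ij}-r_j'$ is smallest at $j=i$, by a margin of $2\delta^4$. Take $r_i=r_i'-\Gamma_{ii}-\delta^4$. The size estimates hold because $\Gamma'=O(1)$ and the gaps between the $h_j$ add up to $O(M\delta)$. ∎

## VI. Spelling a Real Exponent with Bits

In the coordinate $L=-\ln x$, a zero doubles $L$ and a one subtracts
$$\ln(2-e^{-L})=\ln2-O(e^{-L}).\tag{5}$$
When $L$ is large, Lin and Wang's string $1^q$ with real $q$ subtracts almost exactly $q\ln2$. That would implement any handicap. To do the same with bits, note that a one placed after $i$ zeros counts as $2^{-i}$ ones placed before them. This is the mechanism behind the formula for the lowest-order coefficient of $I_a$ in [13] and [6, Theorem 22].

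For $\theta\in[0,1)$, let $\omega(\theta)$ consist of $M$ blocks, the $i$th being $10$ if the $i$th binary digit of $\theta$ is $1$, and $01$ otherwise. For an integer $q$ with $1\le q=O(M)$, put
$$\alpha(\theta)=0^m\,1^q\,\omega(\theta),\qquad\beta(\theta')=0^m\,\omega(\theta')\,1^q,\qquad L_*=\kappa+\frac{q\ln2}{M}.$$

**Lemma 12 (fractional ones).** *For all $\theta,\theta'\in[0,1)$ we have $\alpha(\theta)\succcurlyeq\beta(\theta')$. If $L\ge L_*$ and $L'\ge\kappa$, then*
$$\frac{\ln I_{\alpha(\theta)}(e^{-L})-\ln I_{\beta(\theta')}(e^{-L'})}{M2^M}=L'-L+\frac{(q+\theta-\theta')\ln2}{M}+O(\delta^5).\tag{6}$$

*Proof.* Repeated use of $10\succcurlyeq01$ gives
$$1^q\omega(\theta)\succcurlyeq1^q(01)^M=1^{q-1}(10)^M1\succcurlyeq(10)^M1^q\succcurlyeq\omega(\theta')1^q,$$
which proves the first claim.

The prefix $0^m$ multiplies the coordinate by $M$. A one subtracts at most $\ln2$, and a block does not decrease a coordinate that exceeds $2\ln2$. So under the hypotheses, every one is applied at a coordinate of at least $\kappa M$, and each error in (5) is $O(e^{-\kappa M})$.

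Apart from these errors, a block with digit $\epsilon$ acts by $X\mapsto2X-(1+\epsilon)\ln2$. Hence $\omega(\theta)$ acts by $X\mapsto2^M(X-(1+\theta)\ln2+O(2^{-M}))$. There are $O(M)$ errors, each multiplied by at most $2^M$. The final $1^q$ in $\beta$ subtracts only $O(M)$. Therefore
$$\begin{aligned}-2^{-M}\ln I_{\alpha(\theta)}(e^{-L})&=ML-(q+1+\theta)\ln2+O(Me^{-\kappa M}),\\-2^{-M}\ln I_{\beta(\theta')}(e^{-L'})&=ML'-(1+\theta')\ln2+O(Me^{-\kappa M}).\end{aligned}$$
Subtract, and use $e^{-\kappa M}\le\delta^5$. ∎

## VII. Proofs of the Main Theorem and of Theorem 2

### A. The dimension

*Proof of Theorem 1.* Write $-M\Gamma(0)/\ln2=q+\eta$ with $q$ an integer and $|\eta|\le1/2$. By Lemma 10, $1\le q=O(M)$. Define
$$\theta_i=\frac{1-\eta}2+\frac{Mr_i}{\ln2}-q,\qquad\theta_j'=\frac{1-\eta}2+\frac{Mr_j'}{\ln2}.$$
These equal $(1+\eta)/2+o(1)$ and $(1-\eta)/2+o(1)$, so they lie in $[0,1)$. They satisfy
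$$r_i-r_j'=\frac{(q+\theta_i-\theta_j')\ln2}{M}=L_*-\kappa+o(1).\tag{7}$$
Our strings are
$$a_i=v_i\,A\,\alpha(\theta_i),\qquad b_j=v_{d+1-j}\,B\,\beta(\theta_j').$$
They have a common length $O(k)$.

Fix $i$, $j$, and an underlying BEC. Define $t,t',z,z'$ as in Section V for the prefixes $v_i$ and $v_{d+1-j}$. If $|t|\ge17/M$, then $I_{a_i}\ge I_{b_j}$ by Lemma 9 and the first claim of Lemma 12. It remains to consider $|z|\le9$. There the two suffixes receive
$$L=P_k(z),\qquad L'=Q_k(z')\ge Q(10)=2\kappa.$$

Suppose $L<L_*$. Raising $L$ to $L_*$ only lowers the output of $\alpha(\theta_i)$. After this change, (7) shows that the right-hand side of (6) is $L'-\kappa+o(1)>0$. So $I_{a_i}>I_{b_j}$.

Suppose $L\ge L_*$. Then (4), (6), and (7) give
$$\frac{\ln I_{a_i}-\ln I_{b_j}}{M2^M}=Q_k(z+h_i-h_{d+1-j})-P_k(z)+r_i-r_j'+o(\delta^4).\tag{8}$$
For $i\ne j$, this is positive by Lemma 11. All cases being covered, $a_i\succcurlyeq b_j$ whenever $i\ne j$.

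For $i=j$, choose the underlying BEC so that $z$ is the minimizer defining $\Gamma_{ii}$. By Lemma 11 and (7),
$$L=L'+r_i-r_i'+o(1)\ge L_*+\kappa-o(1).$$
So (8) applies, and it equals $-\delta^4+o(\delta^4)<0$. This proves (1).

Given a large $n$, choose $k=\Theta(n)$ so that the strings have length at most $n$, and pad them with a common suffix. This preserves (1), and $d=2^{\Omega(k)}\ge N^\gamma$.

Finally we use the standard argument of Dushnik and Miller [8]. For each $i$, a complete family contains a test with $T(a_i)<T(b_i)$. No test serves two indices $i\ne j$, since otherwise
$$T(a_i)<T(b_i)\le T(a_j)<T(b_j)\le T(a_i).$$
So the dimension is at least $d$. The upper bound was proved in Section III. ∎

### B. Antichains and chains

Call $a$ *mediocre at $s_0$* if $|f_a(s_0)|\le1$. Lemma 6 implies that the strings mediocre at a given point admit only short chains.

We measure distances using the binary entropy $H(x)=-x\ln x-(1-x)\ln(1-x)$, a device from Boppana's work on amplification [14]. Define $\psi\colon\mathbb R\to\mathbb R$ by $\psi(\lambda(x))=\int_{1/2}^x d\xi/H(\xi)$. Each of $f_0,f_1$ has the following properties. By duality it suffices to check $f_0$.

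1. It moves $\psi$ by at most $\ln2$, because $\int_{x^2}^xd\xi/(-\xi\ln\xi)=\ln2$.
2. It does not shrink $\psi$-distances, because
$$2xH(x)-H(x^2)=(1-x)\bigl((1-x)\ln(1-x)+(1+x)\ln(1+x)\bigr)\ge0.$$
3. It stretches $\psi$-distances by a factor of at most $\sqrt5-1$. This is Boppana's inequality, $H(x^2)\ge\frac{1+\sqrt5}2xH(x)$ on $[0,1]$ [14].

**Proposition 13 (mediocre strings).** *For every $s_0$, a chain in $\{0,1\}^n$ contains $O(n^3)$ strings that are mediocre at $s_0$.*

*Proof.* Define
$$\Phi(a)=\int_{-n-2}^{n+2}\frac{\psi(f_a(s))-\psi(s)}{|s-s_0|+2^{-n}}\,ds.$$
By property 1, $\Phi(a)=O(n^2)$. It suffices to show that $\Phi(a)-\Phi(b)=\Omega(1/n)$ whenever $a\succcurlyeq b$, $a\ne b$, and $a$ is mediocre at $s_0$. The integrand of this difference is nonnegative.

Write $a=uc$ and $b=vc$, where $u$ and $v$ end in different bits. Then $g_v\ge g_u$. By Lemma 6 there is a constant $\varepsilon_0>0$ such that $g_v-g_u\ge2\varepsilon_0g_v'(0)$ on a set $V\subset[-1,1]$ of measure at least $1$. Since $g_v'\le2g_v'(0)$, we have $g_v(t-\varepsilon_0)\ge g_u(t)$ for $t\in V$. So at $s=g_u(t)$, property 2 gives
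$$\psi(f_a(s))-\psi(f_b(s))\ge\psi(f_u(s))-\psi(f_v(s))\ge\psi(t)-\psi(t-\varepsilon_0)=\Omega(1).$$

The set $g_u(V)$ lies in the range of integration by Lemma 3, and has measure $\Omega(g_u'(0))$ by (2). Also $|f_u(s_0)|=|g_c(f_a(s_0))|\le n+2$. So on $g_u(V)$, Lemma 3 gives $|s-s_0|+2^{-n}=O(n\,g_u'(0))$. This set alone contributes $\Omega(1/n)$. ∎

*Proof of Theorem 2.* The upper bound on antichains follows from Proposition 5.

For the lower bound, we count mediocre strings by the method of Hassani, Alishahi, and Urbanke [10]. Choose $y\in(0,1)$ and $a\in\{0,1\}^n$ uniformly, and pull $y$ back through the bits of $a$, last bit first. Since $(I_0(x)+I_1(x))/2=x$, each intermediate value is uniform, and it is independent of the next bit to be used. By (9),
$$\mathbb E\ln g_a'(\lambda(y))=n\int_0^1\ln\frac{1+\sqrt y}2\,dy=n\Bigl(\frac12-\ln2\Bigr).$$
Jensen's inequality and $g_a'\le2g_a'(0)$ give $\sum_ag_a'(0)\ge e^{n/2}/2$.

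Each $a$ is mediocre on $g_a([-1,1])$, an interval of length $\Omega(g_a'(0))$ inside $[-n-2,n+2]$. So $\Omega(e^{n/2}/n)$ strings are mediocre at a common point. By Proposition 13, covering them takes $\Omega(e^{n/2}/n^4)$ chains. Dilworth's theorem [15] gives an antichain of that size.

By properties 1 and 3, the interval on which a string is mediocre has $\psi$-length $\Omega((\sqrt5-1)^{-n})$ and lies in $|\psi|=O(n)$. The intervals of a chain cover each point $O(n^3)$ times. Hence a chain has $O(n^4(\sqrt5-1)^n)$ members.

For a long chain, take the strings in $\{01,10\}^{\lfloor n/2\rfloor}$ in which any two blocks $10$ are at least three positions apart, padded with a zero if $n$ is odd. Write two of them as $p\,10\,a$ and $p\,01\,b$. Comparing both $a$ and $b$ with the string whose blocks are all $01$ gives
$$g_a-g_b\le0.347\sum_{i\ge0}(2/3)^{3i}<0.494.$$
Since $\frac23\cdot0.494<0.33$, the argument of Proposition 5 shows that $p\,10\,a\succcurlyeq p\,01\,b$. The number $F_r$ of such strings with $r$ blocks satisfies $F_r=F_{r-1}+F_{r-3}$. So this chain has size $\Omega(1.465^{n/2})=\Omega(N^{0.275})$. ∎

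## VIII. Conclusions

A single test decides each inequality $0^m1^M\succcurlyeq1^m0^M$, but the whole order needs a power of $N$. The reason is that prefixes and suffixes of length $O(n)$ can tune these inequalities with exponential precision, as real exponents would.

The exact exponents remain open. Our $\gamma$ comes from a compactness argument and is not explicit. Proposition 13 shows that the largest antichain is at least as large as the number of mediocre channels, up to a factor $O(n^3)$. That number is estimated numerically at $N^{1-1/3.627}\approx N^{0.724}$ [10]. It would be interesting to know whether the two exponents agree.

## References

[1] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

[2] M. Bardet, V. Drăgoi, A. Otmani, and J.-P. Tillich, "Algebraic properties of polar codes from a new polynomial formalism," *Proc. ISIT*, 2016.

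[3] C. Schürch, "A partial order for the synthesized channels of a polar code," *Proc. ISIT*, 2016.

[4] W. Wu and P. H. Siegel, "Generalized partial orders for polar code bit-channels," *IEEE Trans. Inf. Theory*, vol. 65, no. 11, 2019.

[5] T.-C. Lin and H.-P. Wang, "Optimal self-dual inequalities to order polarized BECs," arXiv:2304.07664.

[6] H.-P. Wang and V.-F. Drăgoi, "Fast methods for ranking synthetic BECs," arXiv:2304.11781.

[7] G. He et al., "Beta-expansion: A theoretical framework for fast and recursive construction of polar codes," *Proc. GLOBECOM*, 2017.

[8] B. Dushnik and E. W. Miller, "Partially ordered sets," *Amer. J. Math.*, vol. 63, 1941.

[9] M. Mondelli, S. H. Hassani, and R. Urbanke, "Construction of polar codes with sublinear complexity," *IEEE Trans. Inf. Theory*, vol. 65, no. 5, 2019.

[10] S. H. Hassani, K. Alishahi, and R. Urbanke, "Finite-length scaling for polar codes," *IEEE Trans. Inf. Theory*, vol. 60, no. 10, 2014.

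[11] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, vol. 180, 2014.

[12] B. Bárány, I. Kolossváry, and S. Troscheit, "On exponential separation of analytic self-conformal sets on the real line," arXiv:2509.07888.

[13] V. Drăgoi and V. Beiu, "Studying the binary erasure polarization subchannels using network reliability," *IEEE Commun. Lett.*, vol. 24, no. 1, 2020.

[14] R. B. Boppana, "A useful inequality for the binary entropy function," arXiv:2301.09664.

[15] R. P. Dilworth, "A decomposition theorem for partially ordered sets," *Ann. of Math.*, vol. 51, 1950.

[16] P. L. Duren, *Univalent Functions*. Springer, 1983.

## Appendix A. Proof of Lemma 3

Let $y=\lambda^{-1}(t)$ and $x=I_a^{-1}(y)$. For $a=0$, $1$, and $01$, differentiation gives
$$g_0'=\frac{1+x}2,\qquad g_1'=\frac{2-x}2,\qquad g_{01}'=\frac{(1+x)(2-x^2)}4.\tag{9}$$
The first two lie in $[1/2,1]$, so $2^{-n}\le g_a'\le1$. Each bit at most doubles $x$ and at most doubles $1-x$, which gives the bound on $|g_a(t)|$.

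In general,
$$g_a'(t)=\frac{1-y}{(1-x)\cdot xI_a'(x)/I_a(x)}.$$
Here $xI_a'(x)/I_a(x)$ is a product of factors $2$ and $2(1-x_i)/(2-x_i)$, where the $x_i$ are intermediate capacities. So the denominator decreases in $x$. For $t\le0$, it is at least its value at $t=0$, while the numerator is at most twice its value there. Thus $g_a'(t)\le2g_a'(0)$. Duality handles $t\ge0$.

The last expression in (9) is concave in $x$. Its maximum, at $x=(\sqrt7-1)/3$, is below $0.66$. Its values at $1/3$ and $2/3$ are $17/27$ and $35/54$, both above $5/8$. Finally, $I_{01}(1/3)<1/3$ and $I_{01}(2/3)>2/3$, so $g_{01}(U)\subset U$. The claims for $g_{10}$ follow by duality. ∎

## Appendix B. Proof of Lemma 4

Let $\lambda^{-1}(t)=y=I_{01}(x)=I_{10}(1-z)$. Then $1-x^2=\sqrt{1-y}$ and $1-z^2=\sqrt y$. Squaring and adding gives $(1-x^2-z^2)^2=2x^2z^2$. Since $1-x^2-z^2=\sqrt y+\sqrt{1-y}-1>0$, we obtain
$$x^2+z^2+\sqrt2\,xz=1.$$
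With $\sigma=x+z$, this says $\sigma^2-1=(2-\sqrt2)xz$. From $0<xz\le\sigma^2/4$ we get $1<\sigma<1.083$. Finally,
$$e^{g_{10}(t)-g_{01}(t)}=\frac{(1-x)(1-z)}{xz}=1-\frac{2-\sqrt2}{1+\sigma}.$$
This lies between $0.7071$ and $0.7188$, hence between $e^{-0.347}$ and $e^{-0.33}$. ∎

## Appendix C. Proof of Lemma 9

First suppose $t\ge16/M$. Then $t'>0$ by (3) and monotonicity. Let $x=\lambda^{-1}(t)$ and $x'=\lambda^{-1}(t')$. Since $e^{-t'}\le2-2x'\le1$,
$$1-I_B(x')\ge1-\exp\bigl(-(2-2x')^M/2\bigr)\ge e^{-Mt'}/4.$$
Also $1-I_A(x)=e^{-Y}$, where $Y=-2^{M-1}\ln(1-x^M)$. So it suffices to prove $Y\ge Mt'+\ln4$.

Suppose $t\le2$. The function $\ln(2x)$ is concave in $t$, vanishes at $0$, and exceeds $1/2$ at $t=2$. So $2x\ge e^{t/4}$. Using $Mt\ge16$ and (3),
$$Y\ge\frac{(2x)^M}2\ge\frac{e^{Mt/4}}2\ge Mt+2\ge Mt'+\ln4.$$

Suppose $t\ge2$. Then $t'\le3+2^\Lambda(t-2)\le2^{M/2}t$. Since $1-x^M\le Me^{-t}$,
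$$-\ln(1-x^M)\ge\max(x^M,\ t-\ln M)\ge x^Mt/M,$$
where we use the first entry for $t\le M$ and the second for $t\ge M$. Hence $Y\ge e^{M/2}t/(2M)$, which exceeds $M2^{M/2}t+\ln4$ for large $M$.

Finally, if $t\le-17/M$, then $t'\le-16/M$. The same argument applies to the pair $(-t',-t)$ and gives $f_A(-t')\ge f_B(-t)$. As $B=\bar A$, duality turns this into $f_A(t)\ge f_B(t')$. ∎
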